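# The Cost of Optimization without Backpropagation

Claude

*Autonomous unpublished manuscript*

*Forward gradients avoid the backward pass of automatic differentiation, but lose a factor of the dimension. We prove that no algorithm reading the program forward can repair this loss, even with full access to the code and unlimited computation. On suitable programs of polynomial length with $m$ registers, $p$ passes with $s$ words of memory can be simulated by $ps/m$ linear measurements of the objective. In high dimension, minimizing a quadratic in $n$ variables with condition number $\kappa$ then takes $\Theta((nm/s)\sqrt\kappa\log(1/\varepsilon))$ forward passes, whereas $O(\sqrt\kappa\log(1/\varepsilon))$ backward passes suffice.*

## 1 Introduction

**Context.** Backpropagation obtains the gradient of a program with $n$ inputs by traversing it backward. Forward mode follows the order of execution, but yields only one directional derivative per tangent. Baydin et al. [2] asked whether forward mode alone can support gradient descent, and proposed random tangents. Belouze [3] found the best law in their family, showed that its mean squared error is still $(n-1)|\nabla f|^2$, and suggested looking for optimizers better suited to forward mode.

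Lower bounds for derivative-free optimization do not settle the question. They treat the objective as a black box, whereas automatic differentiation has the code. Several forward methods exploit this, by perturbing activations [21] or by propagating compressed Jacobians [4, 22]. The question is whether some use of the code can always replace the backward traversal.

**Results.** We show that none can, and determine the price up to a constant factor. Consider any algorithm that reads a program with $m$ registers from start to end $p$ times, keeping $s$ words of memory.

- **It might as well use tangents** (Theorem 4). Every bounded linear or quadratic objective is approximated by a random program of polynomial length on which the algorithm can be simulated by $ps/m$ linear measurements of the coefficients. For a linear objective, these are directional derivatives.
- **It cannot estimate gradients better than forward gradients do** (Corollaries 8 and 9). In particular, the cubic memory of real-time recurrent learning is necessary, even for a rough gradient direction.
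- **It pays this price at every iteration** (Theorem 14). For $C(n+m)\le s\le nm$ and large $n$, quadratic minimization takes $\Theta((nm/s)\sqrt\kappa\log(1/\varepsilon))$ passes. When $m\ge n$ and $s$ is proportional to $m$, this is $\Omega(n)$ times as many passes as backpropagation needs with the same memory.

The last result uses a lower bound of independent interest (Theorem 13). Solving a positive definite system takes $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ adaptive measurements of its matrix, even if each may be an arbitrary linear functional.

**Outline.** Sections 2 and 3 give the background on differentiation and on lower bounds. Section 4 contains the results, and Section 5 discusses their limits. Two auxiliary proofs are in the appendix.

Throughout, $c$ and $C$ are positive absolute constants, logarithms are natural, and $|\cdot|$ is the Euclidean norm.

## 2 Automatic Differentiation

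### 2.1 Programs and the two modes

A small class of Wengert lists is enough for our lower bounds, which then hold for every larger class.

**Definition 1 (Program).** A *program of width $m$* has inputs $x_1,\dots,x_n$, with $n\ge2$, and registers $r_0,\dots,r_m$, initially zero. It is a list of instructions
$$r_i\leftarrow0,\qquad r_i\leftarrow r_i+a\,x_u,\qquad r_i\leftarrow r_i+a\,x_ux_v,\qquad r_0\leftarrow r_0+a\,r_i,$$
where $i\ge1$ and $a$ is a constant. Its value $f(x)$ is the final content of $r_0$.

A *word* is $\log(nm)$ bits. A program is *short* if its length is at most $(nm)^{C_0}$ and its constants are fixed-point numbers of at most $C_0$ words. Here $C_0$ is a sufficiently large absolute constant.

**Property 2 (Cost of the two modes).** *Take a short program and a point whose coordinates have $O(1)$ words. Besides the point, one forward pass needs $O(km)$ words to compute $k$ partial derivatives. One backward pass needs $O(n+m)$ words to compute the gradient.*

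*Proof.* Forward mode keeps $k$ tangents for each register. Reverse mode keeps one adjoint for each register and each input. It needs no stored intermediate values, because only inputs are multiplied together. All these numbers have $O(1)$ words. ∎

### 2.2 Forward algorithms

The forward gradient of [2] is $\langle\nabla f,v\rangle v$, where $\mathbb E\,vv^T=I$. With $k$ independent Rademacher tangents, its average has mean squared error $(n-1)|\nabla f|^2/k$ [3]. At the other extreme, real-time recurrent learning [23] carries all $n$ tangents, in $nm$ words. The following definition covers these methods and any other that uses the code in its order of execution.

**Definition 3 (Forward algorithm).** A *$(p,S)$ forward algorithm* reads the instruction list from first to last $p$ times, and holds $S$ bits between instructions. Its next state is any measurable function of its state, the instruction, the position, the pass number and a random string. Its output is any measurable function of that string and of its states at the ends of the passes.

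Neither computation nor the random string is charged to the algorithm.

## 3 Lower Bounds in Optimization

With gradients, Chebyshev acceleration minimizes a quadratic of condition number $\kappa$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps, and this is optimal in high dimension [19]. Lower bounds for randomized algorithms using matrix-vector products appear in [5, 8]. Nesterov and Spokoiny [20] obtain accelerated rates from random directions, at an extra factor $n$. Recent work proves dimension-dependent lower bounds for exact function values in the Lipschitz convex [14, 26], smooth strongly convex [24] and nonconvex [25] settings. Kacham and Woodruff [13] bound the number of rounds of general linear measurements needed for low-rank recovery. All of these are oracle results.

Our model is a streaming model, where the direction of the passes is known to matter for recognizing parenthesized expressions [6, 17]. The closest precedent for Theorem 4 is the reduction of turnstile algorithms to linear sketches, due to Li, Nguyen and Woodruff [16]. It was extended to several passes in [1] and to polynomial-length streams in [10, 12].

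From Hosseini, Lovett and Yaroslavtsev [10] we borrow the plan of splitting the input into many random summands and studying their large Fourier coefficients with Chang's lemma [7]. Such reductions allow roughly one measurement per unit of memory. We need one per $m$ units, over the reals, and through polynomially many passes. The factor $m$ comes from the information argument for the one-way index problem [15].

## 4 Optimization with Forward Algorithms

### 4.1 Reduction to tangents

**Theorem 4 (Simulation).** *Let $\varphi(x)\in\mathbb R^N$ be a list of monomials of degree one or two. Let $m\ge1$, $0<\delta\le1/2$ and $L=\log(Nm/\delta)$. To each $g$ in the unit ball of $\mathbb R^N$ one can associate a random program $P_g$ of width $m$ and length $e^{O(L)}$, with constants of $O(L)$ bits, such that:*

1. *With probability at least $1-\delta$, $P_g$ computes $\langle\tilde g,\varphi(x)\rangle$ for some $\tilde g$ with $|\tilde g-g|\le\delta$.*
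2. *Every $(p,S)$ forward algorithm has a randomized simulator that makes at most $pS/(mL)$ adaptive queries $v\mapsto\langle g,v\rangle$. For every $g$, the output of the simulator and the output of the algorithm on $P_g$ are within $\delta$ in total variation.*

The rest of this subsection proves the theorem. We may assume $pS<NmL$, since otherwise the simulator can read all of $g$. Put
$$K=\lceil e^{C_1L}\rceil,\qquad \sigma=\frac{\delta^2}{4N},\qquad \psi=K^{-1/10},\qquad \eta=K^{-1/20}.$$
The absolute constant $C_1\ge200$ is taken large, so that $K$ exceeds any fixed power of $Nm/\delta$ that we need.

**The program.** For $j=1,\dots,2K$, draw a standard Gaussian matrix $J_j\in\mathbb R^{m\times N}$ and a uniform unit vector $u_j\in\mathbb R^m$. Draw $\xi\sim\mathcal N(0,\sigma^2I_N)$. All draws are independent. Set
$$y_j=J_j^Tu_j,\qquad z=g-\xi-\sum_jy_j.$$

Block $j$ of the program loads $J_j\varphi(x)$ into $r=(r_1,\dots,r_m)$, and then adds $\langle u_j,r\rangle$ to $r_0$. A last block adds $\langle z,\varphi(x)\rangle$. The value of the program is $\langle g-\xi,\varphi(x)\rangle$. A backward reader meets $u_j$ before $J_j$. A forward reader must summarize $J_j$ before seeing which combination of its rows matters.

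Clip each constant to $[-K,K]$ and round it to $O(L)$ bits. We have $\mathbb E|\xi|^2=N\sigma^2$ and $\Pr(|z|>K)\le4N/K$, and no Gaussian entry is clipped except with negligible probability. This gives the first claim. For the second, we let the algorithm see the unrounded constants, which only strengthens it.

**Histories.** Split the $2K$ blocks into two halves, so that a run consists of $2p$ half-passes. Let $\omega$ consist of the random string, all the $u_j$, and $z$. Let $\tau_t$ record the states just before and just after each $J_j$ during the first $t$ half-passes. The pair $(\omega,\tau_{2p})$ determines the output.

In the *reference experiment*, $z$ is fixed and the other variables are drawn independently as above. Write $\mathbb P_\omega$ for its law given $\omega$. Given $\omega$, a value of $\tau_t$ constrains each matrix separately: $J_j$ must lie in the set $R_{j,t}$ of matrices that take the recorded entering states to the recorded leaving states.

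Thus, under $\mathbb P_\omega(\cdot\mid\tau_t)$, the $y_j$ are independent. Let $\mu_{j,t}$ be their laws, and let $\rho_t$ be the density of $\xi+\sum_jy_j$. Then $0<\rho_t\le\sigma^{-N}$. A half-pass changes only the laws in its own half.

In the true experiment, $(\omega,\tau_t)$ has density
$$\mathbb P_\omega(\tau_t)\,\rho_t(g-z). \tag{1}$$
The base measure is the law of the string and the $u_j$, times Lebesgue measure in $z$, times counting measure in $\tau_t$. We will show that $\rho_t$ is nearly constant in all but a few directions.

**Heavy directions.** Write $\hat\mu(v)=\int e^{i\langle v,y\rangle}d\mu(y)$. For a half $I$, put
$$\Psi_{I,t}(v)=1-\frac1K\sum_{j\in I}|\hat\mu_{j,t}(v)|^2.$$
Call $v$ *heavy* for $I$ at time $t$ if $\Psi_{I,t}(v)<\psi$.

Let $V_0=\{0\}$. Obtain the subspace $V_t$ from $V_{t-1}$ by repeatedly appending a heavy vector at distance more than $1$ from the current subspace, until none is left. The conditions are open, so we can always choose the first such vector in an enumeration of $\mathbb Q^N$. For both halves and all $t\ge0$,
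$$\operatorname{dist}(v,V_t)>1\ \Longrightarrow\ \Psi_{I,t}(v)\ge\psi. \tag{2}$$
For $t=0$ this holds because $\Psi_{I,0}(v)=1-e^{-|v|^2}$.

The next lemma is a Gaussian version of the entropy proof of Chang's lemma [11]. Let $\gamma$ denote a standard Gaussian law.

**Lemma 5 (Cost of knowing phases).** *Suppose each of $v_1,\dots,v_r$ is at distance more than $1$ from the span of its predecessors. Then every law $\mu$ on $\mathbb R^N$ satisfies*
$$\mathrm{KL}(\mu\|\gamma)\ge r\log\frac1{4\sqrt\psi}-\frac1\psi\sum_{l=1}^r\bigl(1-|\hat\mu(v_l)|\bigr).$$

*Proof.* Let $\theta_l=\arg\hat\mu(v_l)$ and
$$Z(y)=-\psi^{-1}\sum_l\bigl(1-\cos(\langle v_l,y\rangle-\theta_l)\bigr).$$
Under $\gamma$, given the preceding inner products, $\langle v_l,y\rangle$ is Gaussian with variance at least $1$. Its density modulo $2\pi$ is therefore at most $1$. Since $\int_{-\pi}^{\pi}e^{-(1-\cos t)/\psi}dt\le4\sqrt\psi$, we get $\mathbb E_\gamma e^Z\le(4\sqrt\psi)^r$. Now apply $\mathrm{KL}(\mu\|\gamma)\ge\mathbb E_\mu Z-\log\mathbb E_\gamma e^Z$. ∎

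**Lemma 6 (Few heavy directions).** *Fix $z$. With probability at least $1-e^{-\sqrt K}$ in the reference experiment, every $\mu_{j,t}$ has second moment at most $K$, and $\dim V_{2p}\le pS/(mL)$.*

*Proof.* By Jensen's inequality, $\mathbb E\exp(\frac14\int|y|^2d\mu_{j,t})\le2^{N/2}$. So each second moment exceeds $K$ with probability at most $2^{N/2}e^{-K/4}$. For the dimension, put $k=pS/m$.

*Most blocks reveal little.* Fix a guess for the $p$ states in which the passes begin, and run the $p$ passes in parallel from these states. Condition on the random string and on the blocks before $j$. The entering states are now fixed. The leaving states partition the possible matrices $J_j$ into at most $2^{pS}$ cells. The cell $R$ containing $J_j$ satisfies $\mathbb E\log(1/\gamma(R))\le pS$, and $u_j$ is independent of $R$.

For any orthonormal basis $(e_i)$ of $\mathbb R^m$, the vectors $J^Te_i$ are independent standard Gaussians under $\gamma$. Superadditivity of relative entropy gives
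$$\sum_{i=1}^m\mathrm{KL}\bigl(\operatorname{law}(J^Te_i\mid J\in R)\,\|\,\gamma\bigr)\le\log\frac1{\gamma(R)}.$$
Averaging over bases shows that the divergence in the direction $u_j$ has conditional mean at most $k$. It exceeds $4k$ with conditional probability at most $1/4$.

Apply Azuma's inequality, and take a union bound over the $2^{pS}$ guesses. For the correct guess, the cells are the sets $R_{j,2p}$. Hence, except with probability $2^{pS+1}e^{-K/8}$, each half contains at least $K/2$ blocks with
$$\mathrm{KL}(\mu_{j,2p}\|\gamma)\le4k. \tag{3}$$

*Heavy vectors stay nearly heavy.* Let $v$ be appended at time $t$ for the half $I$. Put $\theta_j=\arg\hat\mu_{j,t}(v)$ and
$$Z=\frac1K\sum_{j\in I}\bigl(1-\cos(\langle v,y_j\rangle-\theta_j)\bigr).$$
Given $(\omega,\tau_t)$, the terms are independent and lie in $[0,2]$, and $Z$ has mean at most $\psi$. Hoeffding's inequality gives $\Pr(Z>2\psi)\le e^{-K\psi^2/2}$. By Markov's inequality, $\Pr(Z>2\psi\mid\omega,\tau_{2p})\le\psi$ except with probability $\psi^{-1}e^{-K\psi^2/2}$. In that case
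$$\frac1K\sum_{j\in I}\bigl(1-|\hat\mu_{j,2p}(v)|\bigr)\le\mathbb E[Z\mid\omega,\tau_{2p}]\le4\psi. \tag{4}$$
We take a union bound over the time and the index of the appended vector, which have at most $2pN$ joint values. All the failure probabilities together are below $e^{-\sqrt K}$.

*Counting.* Suppose that $v_1,\dots,v_r$ were appended for the half $I$. By (4), some block satisfying (3) has $\sum_l(1-|\hat\mu_{j,2p}(v_l)|)\le8r\psi$. Lemma 5 gives
$$4k\ge r\Bigl(\log\frac1{4\sqrt\psi}-8\Bigr)\ge\frac{r\log K}{25}.$$
The two halves together contribute at most $200k/\log K\le k/L$ vectors. ∎

**Lemma 7 (Smoothing).** *Let $y_1,\dots,y_K$ be independent, with laws $\mu_j$ and second moments at most $K$. Let $V$ be a subspace such that $1-\frac1K\sum_j|\hat\mu_j(v)|^2\ge\psi$ whenever $\operatorname{dist}(v,V)>1$. Let $\rho$ be the density of $\xi+\sum_jy_j+Y$, where $Y$ is arbitrary and all summands are independent. Then, for all $a\in\mathbb R^N$ and all $w\perp V$ with $|w|\le1$,*
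$$\rho(a+w)\le(1+\eta)\rho(a)+e^{-K^{1/3}}.$$

The proof is in the appendix. Applying the lemma to both $w$ and $-w$ gives
$$\rho(a)\ge e^{-K^{1/4}}\ \Longrightarrow\ 1-2\eta\le\frac{\rho(a+w)}{\rho(a)}\le1+2\eta. \tag{5}$$

*Proof of Theorem 4.* The simulator draws the string and the $u_j$, and draws $z$ with the Gaussian density $\rho_0(-z)$. At time $t$ it has queried a basis of $V_t$, so it knows the projection $g_t$ of $g$ on $V_t$. It draws $\tau_{t+1}$ with probability
$$\mathbb P_\omega(\tau_{t+1}\mid\tau_t)\,\frac{\rho_{t+1}(g_t-z)}{\rho_t(g_t-z)}. \tag{6}$$
These numbers sum to one, because $\rho_t$ is the conditional mean of $\rho_{t+1}$. The simulator then queries the newly appended vectors, and stops if this would exceed its budget. By (1), the true experiment follows the same rule with $g$ in place of each $g_t$, and with initial density $\rho_0(g-z)$.

Call $(\omega,\tau_{2p})$ *good* if the conclusions of Lemma 6 hold and $\rho_t(g-z)\ge e^{-K^{1/4}}$ for every $t$. Integrating (1) over $|z|\le K$ bounds the true probability of a history that is not good by
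$$\frac{4N}K+\Bigl(\frac{2K}\sigma\Bigr)^Ne^{-\sqrt K}+(2p+1)(2K)^Ne^{-K^{1/4}}\le\frac\delta2.$$

Consider a good history. Half-pass $t+1$ leaves one half untouched, and the sum over that half is an independent summand in both $\rho_t$ and $\rho_{t+1}$. By (2), Lemma 7 applies to both densities with the *old* subspace $V_t$. Since $g-g_t\perp V_t$ and $|g-g_t|\le1$, (5) shows that replacing $g$ by $g_t$ changes either density by a factor in $[1-2\eta,1+2\eta]$. The same holds for the initial density.

The simulator therefore gives each good history at least $1-2\eta(4p+1)\ge1-\delta/2$ times its true density. The total variation distance is at most $\delta$. ∎

### 4.2 Errors in gradient estimation

The variance bound of [3] now extends, up to a constant, from tangent laws to all forward algorithms.

**Corollary 8.** *Let a $(p,S)$ forward algorithm output a vector $\hat g$, and put $q=pS/(m\log(nm))$. There is a short program of width $m$, computing a nonzero linear function $f$, on which*
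$$\mathbb E\cos^2(\hat g,\nabla f)\le\frac{q+2}n.$$
*If $\hat g$ is unbiased, then on this program $\mathbb E|\hat g-\nabla f|^2\ge\bigl(\frac n{q+2}-1\bigr)|\nabla f|^2$.*

*Proof.* Assume $q<n$. Apply Theorem 4 with $\varphi(x)=x$, $\delta=1/(10n)$ and $g$ uniform on the sphere. We may assume that the simulator makes exactly $k=\lfloor q\rfloor$ orthonormal queries.

Let $\bar g$ be the projection of $g$ on their span. Rotation invariance gives $\mathbb E|\bar g|^2=k/n$, and the remainder of $g$ is conditionally uniform on a sphere in the orthogonal complement. So any output has expected squared cosine with $g$ at most
$$\mathbb E\Bigl[|\bar g|^2+\frac{1-|\bar g|^2}{n-k}\Bigr]=\frac{k+1}n.$$
Returning to the algorithm adds at most $\delta$. Replacing $g$ by $\tilde g$ adds at most $\delta$ on the event $|\tilde g-g|\le\delta$. Conditioning on this event leaves a mean of at most $(q+2)/n$, so some program satisfies the bound.

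For an unbiased output, Cauchy–Schwarz gives $|\nabla f|^2\le\mathbb E|\hat g|^2\cdot\mathbb E\cos^2(\hat g,\nabla f)$. This is the second claim. ∎

The corollary is tight. If $S\ge Cm\log(nm)$, Property 2 computes $k=\Omega(\min(q,n))$ random partial derivatives. They give expected squared cosine $k/n$, and an unbiased estimate with relative mean squared error $n/k-1$.

**Corollary 9 (Recurrent networks).** *Consider the gated linear network*
$$h_t=\Pi(a_t\odot h_{t-1}+b_t\odot\Theta x_t),\qquad f(\Theta)=\sum_t\langle c_t,h_t\rangle,$$
*where $\Theta\in\mathbb R^{d\times d}$ and $\Pi$ is the cyclic shift. Suppose an algorithm reads the data $(a_t,b_t,c_t,x_t)$ in order $p$ times, with $S$ bits. Suppose it attains expected squared cosine $1/2$ with $\nabla f$, whenever $\nabla f\ne0$, on all sequences of length $d^{C}$ with entries of $C\log d$ bits. Then $pS=\Omega(d^3\log d)$.*

*Proof.* Regard the coordinates of $h_t$ as $d$ rotating registers, and the entries of $\Theta$ as $n=d^2$ inputs. The gate $a_t$ clears a register, and $c_t$ adds a multiple of a register to the output. To add $a\Theta_{uv}$ to a register, wait until it is in position $u$, and take $b_t=ae_u$ and $x_t=e_v$. Thus $d$ time steps execute any instruction of the programs in Corollary 8, which we apply with $m=d$. ∎

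### 4.3 Forward algorithms for quadratic objectives

Corollary 8 does not exclude an optimizer that converges quickly without estimating each gradient. By Theorem 4, excluding it requires a lower bound against arbitrary linear measurements of the Hessian.

#### 4.3.1 Linear measurements

Fix $\kappa\ge C$, $0<\varepsilon\le1/10$ and $n\ge(\kappa/\varepsilon)^C$. Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. Let $W$ be a centered Gaussian on $\mathcal S$ with variance $2/n$ in every unit direction. By [9, Theorem II.11],
$$\Pr(\|W\|>2+t)\le2e^{-nt^2/4}. \tag{7}$$
Our instance is
$$\lambda=1-4/\sqrt\kappa,\qquad H=(1+\lambda^2)I-\lambda W,\qquad x^*=H^{-1}e_1.$$
If $\|W\|\le2+1/\kappa$, the spectrum of $H$ lies in $[15/\kappa,5]$.

Define Chebyshev polynomials by $U_0=1$, $U_1=x$ and $U_{j+1}=xU_j-U_{j-1}$. Their generating function is $(1-\lambda x+\lambda^2)^{-1}$. Hence, whenever the series converges,
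$$x^*=\sum_{j\ge0}\lambda^j\Phi_j,\qquad \Phi_j=U_j(W)e_1. \tag{8}$$
The $\Phi_j$ are nearly orthonormal. We will show that learning $\Phi_j$ takes $\Omega(nj)$ measurements.

Put $D=\lceil\sqrt\kappa\log n\rceil$, and write $A\lesssim B$ for $A\le(2D)^CB$. Since $n$ is a large power of $\kappa/\varepsilon$, any quantity $\lesssim n^{-1/8}$ is much smaller than $\varepsilon^2$.

Consider a deterministic algorithm making $q\le nD$ measurements $\langle W,Q_t\rangle$. We may take the $Q_t\in\mathcal S$ orthonormal. Let $\mathcal F_t$ be generated by the first $t$ answers. The answers are independent $\mathcal N(0,2/n)$ variables. Given $\mathcal F_t$, the component of $W$ orthogonal to $Q_1,\dots,Q_t$ is still a centered Gaussian with variance $2/n$ in each of its directions.

**Property 10.** *Let $\Lambda=\max_{j\le2D}\|U_j(W)\|$.*

1. *Each fixed moment of $\Lambda$ is $\lesssim1$.*
2. *$U_j(W)-U_j(W')=\sum_{a+b=j-1}U_a(W)(W-W')U_b(W')$.*
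3. *For $j\le D$, $\operatorname{Cov}(\Phi_j\mid\mathcal F_t)\preceq\frac{2D^2}n\mathbb E[\Lambda^4\mid\mathcal F_t]\,I$.*
4. *For $1\le j\le2D$ and any fixed matrix $M$, $\|\mathbb EU_j(W)\|\lesssim1/n$ and $\mathbb E\langle U_j(W),M\rangle^2\lesssim\|M\|_F^2/n$.*

These estimates are proved in the appendix. We measure what is known about $\Phi_j$ by
$$E_j(t)=\mathbb E\bigl|\mathbb E[\Phi_j\mid\mathcal F_t]\bigr|^2.$$
The next lemma says that a measurement helps with $\Phi_j$ only through what is known about $\Phi_{j-1}$.

**Lemma 11.** *Fix $1\le j\le D$ and let $x_l=\mathbb E[\Phi_{j-1}\mid\mathcal F_l]$. There is $\Delta\lesssim n^{-1/4}$ such that, for $t\le q$,*
$$E_j(t)\le\frac2n\sum_{l\le t}\mathbb E|Q_lx_l|^2+\Delta.$$

*Proof.* By Property 10, the derivative of $\Phi_j$ in the direction $Q$ is $Q\Phi_{j-1}+\mathcal LQ$, where
$$\mathcal LQ=\sum_{a+b=j-1,\ a\ge1}U_a(W)\,Q\,\Phi_b.$$
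Let $\mathcal L_l=\mathbb E[\mathcal L\mid\mathcal F_l]$. The Gaussian Poincaré inequality in the $l$-th answer gives
$$E_j(l)-E_j(l-1)\le\frac2n\,\mathbb E|Q_lx_l+\mathcal L_lQ_l|^2. \tag{9}$$

We first show that $\mathbb E\|\mathcal L_q\|_{HS}^2\lesssim1$. It suffices to bound the tensor $T=\mathbb E[U_a(W)\otimes\Phi_b\mid\mathcal F_q]$ for $a\ge1$. Obtain $W'$ from $W$ by resampling its coordinates along $Q_1,\dots,Q_q$. Then $W'$ has the law of $W$ and is independent of $\mathcal F_q$. Also $\|W-W'\|_F^2$ has the law of $(4/n)\chi_q^2$. Write
$$\mathbb E\|T\|^2=\mathbb E\langle T,(U_a(W)-U_a(W'))\otimes\Phi_b\rangle+\mathbb E\langle T,U_a(W')\otimes\Phi_b\rangle.$$
The first term is $\lesssim(\mathbb E\|T\|^2)^{1/2}$, by items 1 and 2 of Property 10 and Hölder's inequality. For the second, let $T_1,\dots,T_n$ be the matrix slices of $T$. Independence and item 4 give $\mathbb E\sum_i\langle T_i,U_a(W')\rangle^2\lesssim\mathbb E\|T\|^2$, so Cauchy–Schwarz gives the same bound. Hence $\mathbb E\|T\|^2\lesssim1$.

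Now split $\{1,\dots,q\}$ into at most $h=\lceil\sqrt q\rceil$ intervals of length at most $h$. If $l$ lies in the interval that starts after time $l_0$, then
$$|\mathcal L_lQ_l|^2\le2|\mathcal L_{l_0}Q_l|^2+2\|\mathcal L_l-\mathcal L_{l_0}\|_{HS}^2.$$
Sum the first terms by Bessel's inequality, and the second by orthogonality of martingale increments. This gives
$$\sum_{l\le q}\mathbb E|\mathcal L_lQ_l|^2\le4h\,\mathbb E\|\mathcal L_q\|_{HS}^2\lesssim\sqrt n.$$
We also have $\sum_l\mathbb E|Q_lx_l|^2\lesssim n$ and $E_j(0)\lesssim n^{-2}$. Sum (9), and bound the cross term by Cauchy–Schwarz. ∎

**Lemma 12.** *Let $B=\lfloor n/4\rfloor$. There is $\Delta\lesssim n^{-1/4}$ such that, for $j\le D$ and $iB\le q$,*
$$E_j(iB)\le\Pr\bigl(\mathrm{Bin}(j,\tfrac12)\le i\bigr)+j\Delta.$$

*Proof.* Take $i,j\ge1$. Put $s=(i-1)B$ and $t=iB$. In the notation of Lemma 11, put $x=x_s$ and $y=x_t-x_s$. Jensen's inequality gives
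$$\sum_{l\le t}\mathbb E|Q_lx_l|^2\le\mathbb E\sum_{l\le s}|Q_lx|^2+\mathbb E\sum_{s<l\le t}|Q_l(x+y)|^2. \tag{10}$$
Define $A_x:\mathcal S\to\mathbb R^n$ by $A_xQ=Qx$. Then
$$A_xA_y^*=\tfrac12\bigl(\langle x,y\rangle I+yx^T\bigr),\qquad\|A_x\|=|x|,\qquad\|A_x\|_{HS}^2=\tfrac{n+1}2|x|^2.$$

Let $P$ be the projection on the span of $Q_1,\dots,Q_s$. The first sum on the right of (10) is $\|A_xP\|_{HS}^2$. The second is at most the sum of the $B$ largest eigenvalues of $A_{x+y}P^\perp A_{x+y}^*$. Expanding this matrix bounds that sum by
$$\|A_xP^\perp\|_{HS}^2+B|y|^2+2\|A_xP^\perp A_y^*\|_1,$$
where $\|\cdot\|_1$ is the nuclear norm. Moreover,
$$\|A_xP^\perp A_y^*\|_1\le\tfrac n2|\langle x,y\rangle|+\tfrac12|x||y|+\|A_x\|_{HS}\|A_yP\|_{HS}.$$

Given $\mathcal F_s$, the vector $y$ is centered and its covariance is at most that of $\Phi_{j-1}$. Property 10 therefore gives
$$\mathbb E|\langle x,y\rangle|\lesssim n^{-1/2},\qquad\mathbb E\|A_yP\|_{HS}^2=\sum_{l\le s}\mathbb E|Q_ly|^2\lesssim1.$$
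So the nuclear norm has mean $\lesssim\sqrt n$.

Finally, $\mathbb E|x|^2=E_{j-1}(s)$, $\mathbb E|y|^2=E_{j-1}(t)-E_{j-1}(s)$ and $2B/n\le1/2$. Lemma 11 yields
$$E_j(iB)\le\tfrac12E_{j-1}((i-1)B)+\tfrac12E_{j-1}(iB)+\Delta.$$
Since $E_0=1$ and $E_j(0)\le\Delta$ for $j\ge1$, the claim follows by induction on $j$. ∎

**Theorem 13 (Linear measurements).** *Let $\kappa\ge C$, $0<\varepsilon\le1/10$ and $n\ge(\kappa/\varepsilon)^C$. A randomized algorithm making at most $c\,n\sqrt\kappa\log(1/\varepsilon)$ adaptive linear measurements of $H$ returns $\hat x$ with $|\hat x-x^*|\le3\varepsilon|x^*|$ with probability at most $1/8$.*

*Proof.* Fix the randomness of the algorithm. Let $j_0$ be the largest integer with $\lambda^{j_0}\ge4\varepsilon$. Then $j_0=\Theta(\sqrt\kappa\log(1/\varepsilon))$ and $j_0\le D$. We allow $q=B\lfloor j_0/4\rfloor$ measurements. Put
$$R^2=\frac1{1-\lambda^2},\qquad G=\lambda^{2j_0}R^2,\qquad y=\sum_{j=j_0}^D\lambda^j\Phi_j.$$

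The identity $U_jU_l=\sum_{i=0}^{\min(j,l)}U_{|j-l|+2i}$ and Property 10 give
$$\mathbb E\bigl|\langle\Phi_j,\Phi_l\rangle-\mathbf 1_{j=l}\bigr|\lesssim n^{-1/2}\qquad(j,l\le D).$$
If $\|W\|\le2+D^{-2}$, then $|\Phi_j|\le(j+1)e^{j/D}$ for all $j$, and the terms of (8) beyond $D$ contribute at most $1/n$. By (7) and Markov's inequality, with probability at least $0.99$,
$$|x^*|\le1.01R,\qquad|y|\le1.01\sqrt G,\qquad\langle x^*,y\rangle\ge0.99\,G. \tag{11}$$

On this event, an output of norm above $2R$ fails. We may thus assume $|\hat x|\le2R$. For $j_0\le j\le D$, Lemma 12 and Hoeffding's inequality give $E_j(q)\le e^{-j/8}+D\Delta$. Split each $\Phi_j$ into its conditional mean given $\mathcal F_q$ and a remainder, and bound the remainder by item 3 of Property 10. For some $\Delta'\lesssim n^{-1/8}$,
$$\mathbb E|\langle\hat x,y\rangle|\le2R\sum_{j\ge j_0}\lambda^je^{-j/16}+\Delta'\le34R\lambda^{j_0}e^{-j_0/16}+\Delta'\le\frac G{100}.$$
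The last step uses $\lambda\ge e^{-1/32}$ and that $j_0$ is large, both of which follow from $\kappa\ge C$.

Hence, with probability at least $0.89$, (11) holds and $|\langle\hat x,y\rangle|\le G/10$. In that case
$$|\hat x-x^*|\ge\frac{\langle x^*-\hat x,y\rangle}{|y|}\ge0.88\sqrt G\ge3.5\,\varepsilon R>3\varepsilon|x^*|.\qquad∎$$

#### 4.3.2 The number of passes

**Theorem 14 (Cost of optimization without backpropagation).** *Let $\kappa\ge C$, $0<\varepsilon\le1/10$, $n\ge(\kappa/\varepsilon)^C$ and $m\ge1$. Consider the short programs of width $m$ that compute*
$$f(x)=\tfrac12x^THx-x_1,\qquad\tfrac6\kappa I\preceq H\preceq6I.$$
*The task is to return, with probability at least $2/3$, a point within $\varepsilon|x^*|$ of the minimizer $x^*$.*

1. *Every $(p,S)$ forward algorithm that solves the task has*
$$p\ge c\,\frac{nm\log(nm)}S\,\sqrt\kappa\,\log\frac1\varepsilon.$$
2. *For $C(n+m)\log(nm)\le S\le nm\log(nm)$, forward mode attains this bound up to a constant factor.*
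3. *With backward passes, $O(\sqrt\kappa\log(1/\varepsilon))$ passes and $O((n+m)\log(nm))$ bits suffice.*

*Proof.* Draw $H$ as in Section 4.3.1. With probability at least $0.99$ its spectrum lies in $[15/\kappa,5]$. In that case apply Theorem 4 with
$$\varphi(x)=xx^T,\qquad N=n^2,\qquad g=H/(6n),\qquad\delta=n^{-3}.$$
Multiply the constants of the output instructions by $3n$, and append instructions that subtract $x_1$. The resulting program is short. With probability at least $1-\delta$, its Hessian is within $6n^{-2}$ of $H$. It then belongs to our class, and its minimizer is within $\kappa n^{-2}|x^*|\le\varepsilon|x^*|$ of $x^*=H^{-1}e_1$.

The simulator of a successful algorithm therefore returns a point within $3\varepsilon|x^*|$ of $x^*$ with probability above $1/2$. It makes at most $pS/(m\log(nm))$ linear measurements of $H$. Theorem 13 gives the first claim.

For the other two claims, use Chebyshev iteration. It stores two iterates and needs $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Rounding errors grow at most polynomially in the number of steps, so $O(1)$ words per coordinate suffice. By Property 2, each gradient costs $O(nm\log(nm)/S)$ forward passes, or one backward pass. ∎

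## 5 Conclusion

In the worst case, reading a program forward gives no advantage over propagating tangents through it. The loss observed by Belouze [3] therefore cannot be removed by choosing tangents adaptively, by compressing Jacobians, or by changing the optimizer. For quadratics it multiplies the whole accelerated iteration count.

These results have two limits. The hard programs are long sums whose terms nearly cancel, so they do not rule out good forward methods for particular architectures or data. They show that such methods must rely on structure of that kind. Also, Theorems 13 and 14 require $n$ to be a large power of $\kappa/\varepsilon$. It remains open whether Theorem 13 holds until $\sqrt\kappa\log(1/\varepsilon)$ reaches order $n$, where measuring the whole matrix becomes as cheap.

## References

[1] Y. Ai, W. Hu, Y. Li, D. P. Woodruff. New characterizations in turnstile streams with applications. CCC, 2016.

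[2] A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood, P. Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.

[3] G. Belouze. Optimization without backpropagation. arXiv:2209.06302, 2022.

[4] F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML, 2019.

[5] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[6] A. Chakrabarti, G. Cormode, R. Kondapally, A. McGregor. Information cost tradeoffs for augmented index and streaming language recognition. FOCS, 2010.

[7] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.

[8] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[9] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

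[10] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019.

[11] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28, 2014.

[12] C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[13] P. Kacham, D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. NeurIPS, 2023.

[14] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[15] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.

[16] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

[17] F. Magniez, C. Mathieu, A. Nayak. Recognizing well-parenthesized expressions in the streaming model. STOC, 2010.

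[18] J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete* 25, 1973.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.

[21] M. Ren, S. Kornblith, R. Liao, G. Hinton. Scaling forward gradient with local losses. ICLR, 2023.

[22] C. Tallec, Y. Ollivier. Unbiased online recurrent optimization. ICLR, 2018.

[23] R. J. Williams, D. Zipser. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation* 1, 1989.

[24] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.

[25] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

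[26] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A Appendix

### Proof of Lemma 7

We find many groups of summands whose laws overlap their translates by $w$, using the kernel argument behind Bernstein's inequality. We then extract a binomial multiple of $w$ from the sum, as in Mineka's coupling [18].

*A kernel.* Fix a smooth, even, compactly supported function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Let $h$ be the function on $\mathbb R$ whose Fourier transform is $\chi(\cdot/\beta)$. Since $\|h'\|_1=O(\beta)$, we can fix an absolute constant $\beta>0$ such that $\|h-h(\cdot+1)\|_1\le1/4$.

*Fourier decay.* With $y_j'$ an independent copy of $y_j$, put
$$\Psi(v)=1-\frac1K\sum_j|\hat\mu_j(v)|^2=\frac1K\sum_j\mathbb E\bigl[1-\cos\langle v,y_j-y_j'\rangle\bigr].$$
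The second form shows that $\Psi(kv)\le k^2\Psi(v)$ for every integer $k$. Let $\Omega=\{v:|\langle v,w\rangle|\ge\beta\}$. Each $v\in\Omega$ is at distance at least $\beta$ from $V$. Taking $k=\lceil2/\beta\rceil$ gives $\Psi\ge c\psi$ on $\Omega$.

Let $\ell=\lce\sqrt K\rceil$ and $s=\lfloor K^{1/4}\rfloor$. Choose at random $2\ell$ disjoint groups of $s$ indices. For each group, let $\nu$ be the law of its sum plus an independent $\mathcal N(0,\sigma^2I/K)$ vector. By Maclaurin's inequality, the expected product of the $|\hat\mu_j(v)|$ over a group is at most $(1-\Psi(v))^{s/2}$. Hence some choice contains $\ell$ groups with
$$(2\pi)^{-N}\int_\Omega|\hat\nu|\le2(K/\sigma^2)^{N/2}e^{-c\psi s/2}\le e^{-K^{1/10}}. \tag{12}$$

*Overlap.* For such a group, identify $\nu$ with its density and put $\tilde\nu(a)=\int h(t)\nu(a-tw)\,dt$. The Fourier transform of $\nu-\tilde\nu$ vanishes outside $\Omega$ and is bounded by $|\hat\nu|$. So (12) gives $\|\nu-\tilde\nu\|_\infty\le e^{-K^{1/10}}$. Also $\|\tilde\nu-\tilde\nu(\cdot+w)\|_1\le1/4$.

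The first absolute moment of $\nu$ is at most $s\sqrt K+1$, so the ball of radius $K$ has mass at least $7/8$. Therefore
$$\int\bigl(\nu(a)-\nu(a+w)\bigr)_+\,da\le\frac18+\frac14+2(2K)^Ne^{-K^{1/10}}\le\frac12.$$
Thus $\nu_0=\min(\nu,\nu(\cdot+w))$ has mass at least $1/2$, and $\nu\ge\frac12\nu_0+\frac12\nu_0(\cdot-w)$. It follows that $\nu$ has a mixture component of weight $1/2$ that is the law of $Z+bw$, where $b$ is a fair bit independent of $Z$.

*A binomial summand.* The Gaussian vectors of the $\ell$ groups can be taken out of $\xi$, leaving a Gaussian $\xi'$ of variance at least $\sigma^2/2$. The density of $\xi'$ is at most $\sigma^{-N}$. The whole sum then has the law of
$$\xi'+Z+bw.$$
Here $\xi'$ is independent of everything else, and there is $M\sim\mathrm{Bin}(\ell,\frac12)$ such that $b\sim\mathrm{Bin}(M,\frac12)$ given $(Z,M)$.

We have $M\ge\ell/4$ except with probability $e^{-\ell/8}$. For such $M$, and $b\ge M/2-\eta M/8$,
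$$\binom Mb\le(1+\eta)\binom M{b-1}.$$
The remaining values of $b$ have probability at most $e^{-\eta^2M/32}$. Compare the term $b$ in $\rho(a+w)$ with the term $b-1$ in $\rho(a)$. This gives
$$\rho(a+w)\le(1+\eta)\rho(a)+\sigma^{-N}\bigl(e^{-\ell/8}+e^{-\eta^2\ell/128}\bigr).$$
Since $\eta^2\ell\ge K^{2/5}$, the last term is at most $e^{-K^{1/3}}$. ∎

### Proof of Property 10

For $|x|\le2+t$, the trigonometric and hyperbolic formulas for $U_j$ give $|U_j(x)|\le(j+1)e^{j\sqrt t}$. Integrating against (7), with $n\ge D^4$, proves item 1.

For item 2, let $F_W(\lambda)=((1+\lambda^2)I-\lambda W)^{-1}$, and compare coefficients in
$$F_W-F_{W'}=\lambda F_W(W-W')F_{W'}.$$

By item 2, the gradient of $W\mapsto\langle U_j(W),M\rangle$ has norm at most $j\Lambda^2\|M\|_F$. The Gaussian Poincaré inequality, conditional on $\mathcal F_t$, gives
$$\operatorname{Var}\bigl(\langle U_j(W),M\rangle\mid\mathcal F_t\bigr)\le\frac{2j^2}n\,\mathbb E[\Lambda^4\mid\mathcal F_t]\,\|M\|_F^2. \tag{13}$$
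Taking $M=ve_1^T$ proves item 3.

By rotation invariance, $\mathbb EU_j(W)=\alpha_jI$, with $\alpha_0=1$ and $\alpha_1=0$. Gaussian integration by parts and item 2 give
$$\mathbb E[WU_j(W)]=\frac1n\sum_{a+b=j-1}\mathbb E\bigl[(\operatorname{tr}U_a(W))\,U_b(W)+U_a(W)U_b(W)\bigr].$$
Take normalized traces, and bound their covariances by (13). For $1\le j<2D$ and some $A\lesssim1$,
$$\Bigl|\alpha_{j+1}+\alpha_{j-1}-\sum_{a+b=j-1}\alpha_a\alpha_b\Bigr|\le\frac An.$$
Thus $|\alpha_2|\le A/n$, and for $j\ge2$,
$$|\alpha_{j+1}|\le|\alpha_{j-1}|+\sum_{\substack{a+b=j-1\\a,b\ge1}}|\alpha_a\alpha_b|+\frac An.$$
Since $n\ge32D^3A$, induction gives $|\alpha_j|\le2jA/n$ for $1\le j\le2D$. Together with (13) and $|\operatorname{tr}M|\le\sqrt n\,\|M\|_F$, this proves item 4. ∎
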